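\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{An elementary proof of the Marton-Gelfand-Pinsker region for the classical-quantum broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the Marton-Gelfand-Pinsker region, with and without common messages, is achievable for two-user classical-quantum broadcast channels with a finite input alphabet and finite-dimensional outputs. The auxiliary variables may have arbitrary finite alphabets. The code is obtained by random binning, and each receiver tests its candidates one at a time in lexicographic order. This order separates the two kinds of decoding error, so that the analysis reduces to the weak law of large numbers, Pythagoras' theorem and the Cauchy-Schwarz inequality. The result concerns the average error in the limit of many channel uses, and the codes are not claimed to be efficient.
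\end{abstract}

\section{Introduction}

A coding theorem in quantum information theory states that messages can be sent at certain rates over many uses of a noisy channel, with an error probability tending to zero. When there are several users, its proof must control several kinds of error at once, and the measurements that detect them need not commute.

The broadcast channel, on which one sender addresses two receivers, is a basic example. Classically one can use superposition coding \cite{C72,B73}, in which both receivers decode a shared layer, and binning \cite{M79}, which correlates the layers meant for the individual receivers. Combining the two and allowing a common message leads to the Marton-Gelfand-Pinsker region \cite{M79,GP80}.

For channels with quantum outputs, superposition coding was established in \cite{YHD11,SW12} and binning in \cite{SW12,RSW14}. Hirche and Morgan \cite{HM15} obtained the Marton-Gelfand-Pinsker region, for binary inputs and binary auxiliary variables, from polar codes. Their argument uses polarization with quantum side information, three alignment constructions across many blocks, and a reduction to corner points.

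Two later proofs cover general finite alphabets and also give one-shot bounds. Sen \cite{S18} combines his quantum joint typicality lemma with a mutual covering lemma and Fourier-Motzkin elimination. The simplest proof known to us is that of Salek, Hayden and Hayashi \cite{SHH24}. They use Marton's codebook with rate splitting and decode it non-uniquely. Their analysis rests on the Hayashi-Nagaoka inequality, nested pinching maps, polynomial bounds on the number of eigenvalues of the pinched states, and the limits of R\'enyi information quantities.

In this work we prove the asymptotic theorem without these tools. We attach random labels to all sequences of auxiliary symbols, fix one part of each label in advance, and let the remaining part be the message. This way of building a code is the classical method of Yassaee, Aref and Gohari \cite{YAG14}, who also applied it to broadcast channels \cite{YAG14,YAG13}. Renes and Renner \cite{RR11} used the same principle for a single quantum receiver. Its advantage here is that the decoders are analyzed on an i.i.d.\ source that is independent of the labels. The encoder then needs only a collision count, the one behind the leftover hash lemma \cite{ILL89}.

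What remains is the quantum difficulty. A wrong candidate may or may not agree with the transmitted sequence in the shared layer, and the two cases call for typical projectors that do not commute. We use a sequential decoder \cite{GLM12,S11} and let it run through the candidates in lexicographic order. Before it reaches the correct candidate, it then meets the wrong ones in two consecutive runs, one for each case. Each run can be estimated with its own projector, and these two projectors are never multiplied, intersected or measured. This use of the order is the step that we have not found in earlier work. Finally, an explicit choice of the label sizes takes the place of rate splitting, Fourier-Motzkin elimination and time sharing.

Section~\ref{notation} fixes the notation and treats the decoder. Section~\ref{broadcast} states the rate region and proves it, and Section~\ref{conclusion} concludes.

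\section{Notation and definitions}\label{notation}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are to base two. We write $[K]=\{1,\dots,K\}$. Bold letters denote sequences of length $n$, and $p(\bv)$, $p(\bv,\bu)$ and so on are their i.i.d.\ probabilities. The von Neumann entropy is $H(\sigma)=-\Tr\sigma\log\sigma$, with $H(A|B)=H(A,B)-H(B)$, $I(A;B)=H(A)-H(A|B)$ and $I(A;B|C)=H(A|C)-H(A|B,C)$. Recall that $H(A|B)\ge0$ when $A$ is classical.

We regard operators as vectors with the Hilbert-Schmidt norm $\|\psi\|=(\Tr\psi^\dagger\psi)^{1/2}$. For Hermitian $A$, the symbols $\{A\ge\lambda\}$ and $\{A\le\lambda\}$ denote spectral projectors.

A two-user classical-quantum broadcast channel is a map
\begin{equation}
W:x\mapsto\rho_x^{B_1B_2},
\end{equation}
where receiver $l\in\{1,2\}$ holds the system $B_l$. An $(n,R_0,R_1,R_2,\epsilon)$-code has message sets $[M_j]$ with $M_j=\lceil2^{nR_j}\rceil$, a codeword $\mathbf{x}(m)$ for every $m=(m_0,m_1,m_2)$, and POVMs $\{\Lambda_{m_0m_1}\}$ on $B_1^n$ and $\{\Gamma_{m_0m_2}\}$ on $B_2^n$, such that
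\begin{equation}
\frac{1}{M_0M_1M_2}\sum_m\Tr\big[(\Lambda_{m_0m_1}\otimes\Gamma_{m_0m_2})\rho_{\mathbf{x}(m)}\big]\ge1-\epsilon .
\end{equation}
Here $\rho_{\mathbf{x}}=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. As usual, the \emph{achievable} rate triples form the closure of the set of triples for which such codes exist for every $\epsilon>0$ and all large $n$.

\subsection{Typical projectors and sequential measurements}

The eigenvalues of $\sigma^{\otimes n}$ are the probabilities of sequences drawn i.i.d.\ from the spectrum of the state $\sigma$. By the weak law of large numbers, for every $\delta>0$ the projectors
\begin{equation}\label{typical}
\big\{\sigma^{\otimes n}\ge2^{-n(H(\sigma)+\delta)}\big\},\quad
\big\{\sigma^{\otimes n}\le2^{-n(H(\sigma)-\delta)}\big\}
\end{equation}
therefore both have probability tending to one in the state $\sigma^{\otimes n}$ \cite{Sch95}. The first has rank at most $2^{n(H(\sigma)+\delta)}$, since the eigenvalues sum to one.

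Suppose that we measure projectors $P_1,P_2,\dots$ in turn on a state $\rho$ and stop at the first one that accepts. We stop at $P_i$ with probability $\|P_i(I-P_{i-1})\cdots(I-P_1)\sqrt\rho\|^2$. The following estimate is Sen's \cite[Lemma 2]{S11} together with the triangle inequality. We include its proof.

\begin{lemma}\label{sequential}
Let $P_1,\dots,P_r$ be projectors and put $C=(I-P_r)\cdots(I-P_1)$. For all $\psi$ and $\psi'$,
\begin{equation}
\|\psi-C\psi\|\le2\|\psi-\psi'\|+\Big(\sum_i\|P_i\psi'\|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $C_0=I$ and $C_i=(I-P_i)C_{i-1}$. Then
\[
\psi'-C_i\psi'=P_i\psi'+(I-P_i)(\psi'-C_{i-1}\psi'),
\]
and the two terms are orthogonal. Pythagoras' theorem and induction give $\|\psi'-C\psi'\|^2\le\sum_i\|P_i\psi'\|^2$. The claim follows because $I-C$ has operator norm at most $2$.
\end{proof}

\subsection{Decoding from nested labels}

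The next lemma is the only quantum step of the proof. It is a two-layer form of data compression with quantum side information \cite{DW03}. For the related problem of distributed compression, see \cite{W26}, where the decoder is built from Sen's tilted subspaces.

\begin{lemma}\label{decoding}
Let $\rho^{VUB}$ be a state with $V$ and $U$ classical, and let $k_0,k\ge0$ satisfy
\begin{equation}\label{swrates}
k>H(U|V,B),\qquad k_0+k>H(V,U|B).
\end{equation}
Put $K_0=\lceil2^{nk_0}\rceil$ and $K=\lceil2^{nk}\rceil$, and let $f_0:\mathcal V^n\to[K_0]$ and $f:\mathcal V^n\times\mathcal U^n\to[K]$ be independent, uniformly random functions. A receiver who knows these functions, holds $B^n$, and is given the labels $f_0(\bv)$ and $f(\bv,\bu)$ can recover $(\bv,\bu)$ with an error probability whose average, over $(\bv,\bu)\sim p$ and the functions, tends to zero.
\end{lemma}

\begin{proof}
Let $\rho_{\bv\bu}$ be the state of $B^n$ given $(\bv,\bu)$, and put
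\[
\omega_{\bv\bu}=p(\bv,\bu)\rho_{\bv\bu},\quad
\omega_{\bv}=\sum_{\bu}\omega_{\bv\bu},\quad
\omega=\sum_{\bv}\omega_{\bv}.
\]
These are the diagonal blocks of the $n$th tensor powers of $\rho^{VUB}$, $\rho^{VB}$ and $\rho^B$, respectively. Choose $\delta>0$ so that both inequalities in \eqref{swrates} hold with a gap larger than $2\delta$, and define
\begin{align*}
P_{\bv\bu}&=\{\omega_{\bv\bu}\ge2^{-n(H(V,U,B)+\delta)}\},\\
Q_{\bv}&=\{\omega_{\bv}\le2^{-n(H(V,B)-\delta)}\},\\
Q&=\{\omega\le2^{-n(H(B)-\delta)}\}.
\end{align*}
They are the blocks of projectors of the form \eqref{typical}. Hence $\sum_{\bv,\bu}\Tr P_{\bv\bu}\le2^{n(H(V,U,B)+\delta)}$, and with $\psi=\sqrt{\rho_{\bv\bu}}$ the three averages
\begin{equation}\label{small}
\E\|\psi-P_{\bv\bu}\psi\|^2,\quad
\E\|\psi-Q_{\bv}\psi\|^2,\quad
\E\|\psi-Q\psi\|^2
\end{equation}
tend to zero.

The receiver lists all pairs $(\bv',\bu')$ that carry the given labels, sorted first by $\bv'$ and then by $\bu'$. It measures the projectors $P_{\bv'\bu'}$ in this order and outputs the first pair accepted, or an arbitrary pair if none is accepted.

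The entries before the true pair $(\bv,\bu)$ form two consecutive runs. The first, $\mathcal A$, has $\bv'\ne\bv$. The second, $\mathcal A'$, has $\bv'=\bv$ and $\bu'\ne\bu$. Let $C$ and $C'$ be the ordered products of the operators $I-P_{\bv'\bu'}$ over these runs. The success probability is at least $\|P_{\bv\bu}C'C\psi\|^2$. We have $\|\psi\|=1$ and $1-y^2\le2(1-y)$ for real $y$, and $P_{\bv\bu}$ and $C'$ are contractions. So the error probability $e$ satisfies
\begin{align*}
e/2&\le\|\psi-P_{\bv\bu}C'C\psi\|\\
&\le\|\psi-P_{\bv\bu}\psi\|+\|\psi-C\psi\|+\|\psi-C'\psi\|.
\end{align*}
Apply Lemma~\ref{sequential} to $C$ with $\psi'=Q\psi$, and to $C'$ with $\psi'=Q_{\bv}\psi$. This gives
\begin{align}
e/2\le{}&\|\psi-P_{\bv\bu}\psi\|+2\|\psi-Q\psi\|+2\|\psi-Q_{\bv}\psi\|\nonumber\\
&+\sqrt{\Sigma}+\sqrt{\Sigma'},\label{error}
\end{align}
where
\[
\Sigma=\sum_{\mathcal A}\|P_{\bv'\bu'}Q\psi\|^2,\qquad
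\Sigma'=\sum_{\mathcal A'}\|P_{\bv\bu'}Q_{\bv}\psi\|^2 .
\]

A pair with $\bv'\ne\bv$ is on the list with probability $1/(K_0K)$, and a pair $(\bv,\bu')$ with $\bu'\ne\bu$ is on it with probability $1/K$. We average over the functions, extend the sums to all $(\bv',\bu')$ and all $\bu'$, respectively, and then average over $(\bv,\bu)$:
\begin{align*}
\E\Sigma&\le\frac1{K_0K}\sum_{\bv',\bu'}\Tr[P_{\bv'\bu'}\,Q\omega Q]
\le\frac{2^{n(H(V,U|B)+2\delta)}}{K_0K},\\
\E\Sigma'&\le\frac1{K}\sum_{\bv,\bu'}\Tr[P_{\bv\bu'}\,Q_{\bv}\omega_{\bv}Q_{\bv}]
\le\frac{2^{n(H(U|V,B)+2\delta)}}{K}.
\end{align*}
The last step in each line uses the eigenvalue bound that defines $Q$ or $Q_{\bv}$, and the bound on $\sum\Tr P_{\bv\bu}$. Both right-hand sides tend to zero. Together with \eqref{small} and $\E\sqrt Y\le\sqrt{\E Y}$, this shows that every term on the right of \eqref{error} has mean tending to zero.
\end{proof}

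\section{Broadcast channel}\label{broadcast}

\subsection{Marton-Gelfand-Pinsker region with and without common messages}

Let $V,V_1,V_2$ be auxiliary random variables with any joint distribution $p$, and let $X=\varphi(V,V_1,V_2)$. Entropies refer to the state in which these variables are classical and $B_1B_2$ is in the state $\rho_X^{B_1B_2}$. The Marton-Gelfand-Pinsker region, as stated in \cite{HM15}, consists of the nonnegative rates with
\begin{equation}\label{mgp}
\begin{split}
R_0&\le\min\{I(V;B_1),I(V;B_2)\},\\
R_0+R_1&\le I(V,V_1;B_1),\\
R_0+R_2&\le I(V,V_2;B_2),\\
R_0+R_1+R_2&\le I(V,V_1;B_1)+I(V_2;B_2|V)\\
&\qquad-I(V_1;V_2|V),\\
R_0+R_1+R_2&\le I(V,V_2;B_2)+I(V_1;B_1|V)\\
&\qquad-I(V_1;V_2|V).
\end{split}
\end{equation}
The region for private messages is the case $R_0=0$. We treat both at once. Abbreviate
\begin{equation}
A_l=I(V,V_l;B_l),\qquad J=I(V_1;V_2|V).
\end{equation}

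\begin{theorem}\label{main}
Let $W$ have a finite input alphabet and finite-dimensional outputs, and let $V,V_1,V_2$ have finite alphabets. A triple of nonnegative rates is achievable if
\begin{equation}\label{region}
\begin{split}
R_0+R_l&\le A_l\qquad(l=1,2),\\
R_0+R_1+R_2&\le A_1+A_2-J-a,
\end{split}
\end{equation}
where $a=\max\{R_0,I(V;B_1),I(V;B_2)\}$. In particular, every triple in \eqref{mgp} is achievable.
\end{theorem}

To see that \eqref{mgp} implies \eqref{region}, note that its first line gives $a=\max_lI(V;B_l)$. By the chain rule, its last two inequalities then amount to the last line of \eqref{region}. The form \eqref{region} is the five-inequality form of \cite{S18,SHH24}. For classical channels, the two forms have the same union over the auxiliary variables \cite{LKP11}.

Taking $V$ constant and $R_0=0$ gives the region of \cite{SW12,RSW14}. That a nonconstant $V$ can give more is a fact about classical channels \cite{GK11}, which is also the basis for the comparison made in \cite{HM15}.

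Since the sender can apply $\varphi$ letter by letter, we regard the triple $(V,V_1,V_2)$ as the channel input from now on.

\subsection{Coding scheme}

Each of the three layers receives a fixed label of rate $k_j$ and a message label of rate $R_j$. These play the roles of the frozen bits and the information bits of a polar code.

\begin{lemma}\label{coding}
Let $k_j,R_j\ge0$ and $r_j=k_j+R_j$ for $j=0,1,2$. Suppose that, for $l=1,2$,
\begin{equation}\label{decodable}
k_l>H(V_l|V,B_l),\qquad k_0+k_l>H(V,V_l|B_l),
\end{equation}
and
\begin{equation}\label{encodable}
\begin{gathered}
r_0<H(V),\qquad r_0+r_l<H(V,V_l),\\
r_0+r_1+r_2<H(V,V_1,V_2).
\end{gathered}
\end{equation}
Then $(n,R_0,R_1,R_2,\epsilon)$-codes exist for every $\epsilon>0$ and all large $n$.
\end{lemma}

\begin{proof}
\emph{Labels.} Put $K_j=\lceil2^{nk_j}\rceil$. Draw six independent, uniformly random functions $f_j$ and $g_j$, with values in $[K_j]$ and $[M_j]$, respectively. Their argument is $\bv$ for $j=0$, and $(\bv,\bv_j)$ for $j=1,2$. For a triple $\bt=(\bv,\bv_1,\bv_2)$ write
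\[
f(\bt)=\big(f_0(\bv),f_1(\bv,\bv_1),f_2(\bv,\bv_2)\big),
\]
define $g(\bt)$ in the same way, and let $h=(f,g)$. The range of $h$ lies in a set of $L=L_0L_1L_2$ labels, where $L_j=K_jM_j\le4\cdot2^{nr_j}$. We define one code for each choice of the functions and each $s=(s_0,s_1,s_2)\in[K_0]\times[K_1]\times[K_2]$.

\emph{Decoding.} Receiver $l$ runs the decoder of Lemma~\ref{decoding} for the state $\rho^{VV_lB_l}$, with the labels $(s_0,s_l)$. It obtains a pair $(\hat\bv,\hat\bv_l)$ and outputs $g_0(\hat\bv)$ and $g_l(\hat\bv,\hat\bv_l)$.

Let $\pi(\bt)$ be the probability that both receivers recover their parts of $\bt$ when $\bt$ is sent and $s=f(\bt)$. The measurement of receiver $l$ then depends on $\bt$ only through $(\bv,\bv_l)$, so averaging over the third sequence gives exactly the setting of Lemma~\ref{decoding}. The two measurements act on different systems, and the ordinary union bound applies to their outcomes. Hence \eqref{decodable} gives
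\begin{equation}\label{source}
\E\sum_{\bt}p(\bt)\pi(\bt)\to1,
\end{equation}
where $\E$ now averages over the six functions.

\emph{Encoding.} For the message triple $m$, send a triple $\bt$ that maximizes $\pi(\bt)$ subject to $h(\bt)=(s,m)$, and call the maximum $S(s,m)$. If there is no such triple, send anything and put $S(s,m)=0$. In either case $m$ is decoded correctly with probability at least $S(s,m)$. The mean success probability of all our codes is therefore at least
\[
\bar S=\E\,\frac1L\sum_zS(z),
\]
where $z=(s,m)$ runs over all $L$ labels. It suffices to show that $\bar S\to1$.

\emph{Collisions.} For fixed $\bt$ and $\bt'$, the quantity $L\Pr[h(\bt)=h(\bt')]$ equals $1$ if $\bv\ne\bv'$. If $\bv=\bv'$, it equals $L_0$, $L_0L_1$, $L_0L_2$ or $L$, according to whether $\bv_l=\bv_l'$ holds for neither $l$, for $l=1$ only, for $l=2$ only, or for both. Thus
\begin{equation}\label{collision}
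L\sum_{\bt'}p(\bt')\Pr[h(\bt)=h(\bt')]\le1+c(\bt),
\end{equation}
with
\begin{align*}
c(\bt)={}&L_0\,p(\bv)+L_0L_1\,p(\bv,\bv_1)\\
&+L_0L_2\,p(\bv,\bv_2)+L\,p(\bt).
\end{align*}
For $\bt\sim p$, the weak law of large numbers and the four inequalities \eqref{encodable} show that these four terms tend to zero in probability. So for fixed $\eta>0$ the set $G=\{\bt:c(\bt)\le\eta\}$, which does not depend on the functions, has probability tending to one. Let
\[
\mu(z)=\sum_{\bt\in G:\,h(\bt)=z}p(\bt).
\]
Averaging \eqref{collision} over $\bt\in G$ with weights $p(\bt)$ gives $L\,\E\sum_z\mu(z)^2\le1+\eta$.

Now $\pi(\bt)\le S(h(\bt))$ and $S^2\le S$. By \eqref{source} and the Cauchy-Schwarz inequality,
\begin{align*}
1-o(1)&=\E\sum_{\bt\in G}p(\bt)\pi(\bt)\le\E\sum_z\mu(z)S(z)\\
&\le\Big(L\,\E\sum_z\mu(z)^2\Big)^{1/2}\Big(\E\,\frac1L\sum_zS(z)^2\Big)^{1/2}\\
&\le\sqrt{(1+\eta)\bar S}.
\end{align*}
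As $\eta>0$ was arbitrary, $\bar S\to1$.
\end{proof}

\subsection{Rate calculation}

\begin{proof}[Proof of Theorem~\ref{main}]
The zero triple is trivially achievable, so let the rates be not all zero. We first remove the degenerate cases.

We may assume that $A_1,A_2>0$. Indeed, if $A_l=0$, then $R_0=R_l=0$ and receiver $l$ has nothing to decode. Append an independent fair bit to $V_l$ and let the channel hand it to that receiver. This raises $A_l$ by one and changes no other quantity in \eqref{region}. The output of the other receiver is unaffected, so a code for the new channel with $M_0=M_l=1$ is also a code for the old one.

Multiplying the rates by a factor less than one now makes all inequalities in \eqref{region} strict. Since the achievable triples form a closed set, we may assume that they are strict. We may also assume that $H(V)>a$, by appending to $V$ independent fair bits that the channel ignores. This changes none of the mutual informations.

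For a small $\gamma>0$, choose
\begin{equation}\label{choice}
\begin{split}
k_0&=H(V)-a-\gamma>0,\\
k_l&=H(V,V_l|B_l)-k_0+\gamma\qquad(l=1,2).
\end{split}
\end{equation}
Then $k_0+k_l>H(V,V_l|B_l)$, and the chain rule gives
\[
k_l=H(V_l|V,B_l)+[a-I(V;B_l)]+2\gamma .
\]
The bracket is nonnegative, so $k_l>0$ and \eqref{decodable} holds.

Next, using $H(V,V_l|B_l)=H(V,V_l)-A_l$ and
\[
H(V,V_1)+H(V,V_2)-H(V)=H(V,V_1,V_2)+J,
\]
we find
\begin{align*}
H(V)-r_0&=[a-R_0]+\gamma,\\
H(V,V_l)-r_0-r_l&=[A_l-R_0-R_l]-\gamma,
\end{align*}
and
\begin{multline*}
H(V,V_1,V_2)-r_0-r_1-r_2\\
=[A_1+A_2-J-a-R_0-R_1-R_2]-3\gamma .
\end{multline*}
The first bracket is nonnegative by the definition of $a$. The others are positive, because \eqref{region} is strict. Hence \eqref{encodable} holds for small $\gamma$, and Lemma~\ref{coding} completes the proof.
\end{proof}

\section{Conclusion}\label{conclusion}

For finite alphabets and finite-dimensional outputs, the Marton-Gelfand-Pinsker region follows from a sequential measurement in lexicographic order and a count of label collisions. The region itself is not new, and the proof does not recover the explicit polar construction of \cite{HM15} or the one-shot bounds of \cite{S18,SHH24}. It shows that the achievability theorem needs neither polarization nor a measurement that combines the typical subspaces of the two layers.

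\end{document}
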